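\documentclass[10pt,a4paper]{article}

\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\CA}{\mathrm{CA}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\ADM}{\mathrm{adm}}
\newcommand{\COM}{\mathrm{com}}
\newcommand{\PRF}{\mathrm{prf}}
\newcommand{\SEM}{\mathrm{sem}}
\newcommand{\STB}{\mathrm{stb}}
\newcommand{\ACYC}{\text{\normalfont\scshape Acyc}}
\newcommand{\NOEVEN}{\text{\normalfont\scshape Noeven}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prune}{\mathrm{prune}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\EEE}{\mathcal{E}}

\title{Augmenting the Acyclic and Noeven Fragments of\\
  Abstract Argumentation: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

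\begin{document}

\maketitle

\begin{abstract}
  We give a short, elementary proof of a theorem of Ordyniak and
  Szeider: under the admissible, complete, preferred, semi-stable and
  stable semantics, credulous and skeptical acceptance are
  fixed-parameter tractable in the number of arguments that must be
  deleted to make a framework acyclic.

  The original proof develops a calculus of partial labelings and calls
  the fixed-parameter algorithm for directed feedback vertex set. We
  replace the former by one pruning procedure and the latter by one
  halving argument. Beyond two basic facts about complete extensions,
  we use only that minimum cuts can be found in polynomial time.

  The same pruning procedure proves the companion theorem, that for
  every fixed $k$ these problems are polynomial for frameworks within
  $k$ deletions of having no even cycle. No test for even cycles is
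  needed.
\end{abstract}

\section{Introduction}

In the abstract argumentation of \citet{Dung95}, a dispute is modeled by
a directed graph whose vertices are arguments and whose arcs are
attacks. A semantics singles out the sets of arguments that can be
upheld together, the extensions. Credulous Acceptance asks whether a
given argument occurs in at least one extension, and Skeptical
Acceptance asks whether it occurs in all of them. For most semantics
both questions are hard. For the semantics considered here they become
easy if the framework is \emph{acyclic}, or more generally
\emph{noeven}, that is, free of directed cycles of even length.

\citet{OS11} showed that these two fragments can be augmented (see also
the journal version by \citet{DOS12}). Their main theorem says that,
for five standard semantics, acceptance is fixed-parameter tractable in
the size of a smallest set of arguments whose deletion leaves an acyclic
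framework. Such a set is called a \emph{backdoor}. A companion theorem
gives polynomial time when there is a backdoor of bounded size into the
noeven fragment.

Their proof has two parts. To find a backdoor it invokes two major
results, the algorithm of \citet{CLLOR08} for directed feedback vertex
set and the even-cycle test of \citet{RST99}. To use the backdoor it
propagates three-valued partial labelings, and treats the arguments that
stay unlabeled by a theorem of \citet{DB01}. In this paper we show that
one can do without this machinery.

\subsection{Results}

We prove both theorems for the same five semantics: admissible,
complete, preferred, semi-stable and stable. The proof rests on two
observations.

First, \emph{the backdoor need not be smallest}. Any size bounded by a
function of the optimum $k$ will do. For the acyclic fragment, ordinary
minimum cuts yield a backdoor of size $O(k\log k)$.

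Second, \emph{it is enough to discard arguments}. Once we know which
backdoor arguments belong to a preferred extension, we can recover the
extension by discarding arguments until an admissible set remains. A
wrong guess, even a wrong backdoor, still produces an admissible set and
does no harm. For the noeven fragment we therefore never have to
recognize a backdoor, provided that a bound on its size is given.

Both steps build on earlier ideas. The first uses iterative compression
\citep{RSV04} and the halving of a known solution along a topological
order, due to \citet{LMRSZ21}, with a level-by-level analysis in the
style of \citet{LR99}. The second extends the familiar removal of
undefended arguments, which \citet{Dunne07} used for bipartite
frameworks. That this removal finds the largest admissible subset of an
\emph{acyclic} set is known; see \citet[Lemma~4]{GL19}, who use it as
the base case of a branching algorithm. Section~\ref{sec:comparison}
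gives a closer comparison.

\section{Preliminaries}

An \emph{argumentation framework} (AF) is a finite directed graph
$F=(X,A)$, possibly with loops. Its vertices are called
\emph{arguments}, and $x$ \emph{attacks} $y$ if $(x,y)\in A$. We put
$n=|X|$. For $Y\subseteq X$ we write $F[Y]$ for the AF induced by $Y$,
and $F-Y$ for $F[X\setminus Y]$. Paths and cycles are directed, and a
loop is a cycle of length one.

A set $S\subseteq X$ \emph{attacks} $x$ if one of its members does, and
it \emph{defends} $x$ if it attacks every attacker of $x$. The
\emph{range} $S^+$ consists of $S$ and all arguments that $S$ attacks.
The set $S$ is \emph{conflict-free} if it attacks none of its members.
It is
\begin{itemize}
\item \emph{admissible} ($\ADM$) if it is conflict-free and defends all
  its members;
\item \emph{complete} ($\COM$) if it is admissible and contains all
  arguments it defends;
\item \emph{preferred} ($\PRF$) if it is an inclusion-maximal admissible
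  set;
\item \emph{semi-stable} ($\SEM$) if it is admissible and its range is
  inclusion-maximal among the ranges of admissible sets;
\item \emph{stable} ($\STB$) if it is conflict-free and $S^+=X$.
\end{itemize}
Throughout, $\sigma$ is one of these five semantics, and $\sigma(F)$ is
the corresponding family of sets, called \emph{extensions}. Given $F$
and $x\in X$, the problem $\CA_\sigma$ is to decide whether $x$ lies in
some member of $\sigma(F)$, and $\SA_\sigma$ is to decide whether it
lies in every member.

\begin{example}\label{exa:af}
  Let $F$ have the arguments $1,\dots,5$ and the attacks $(1,2)$,
  $(2,1)$, $(2,3)$, $(3,4)$, $(4,5)$, $(5,3)$. Its preferred extensions
  are $\{1\}$ and $\{2,4\}$. The latter is the only stable and the only
  semi-stable extension. \qed
\end{example}

We use two basic facts from \citet{Dung95}. Every preferred extension is
complete. There is a least complete extension, the \emph{grounded}
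extension, which is reached in polynomial time by starting from
$\emptyset$ and repeatedly passing to the set of defended arguments.

The following routine lemma reduces all the acceptance problems to one
task.

\begin{lemma}\label{lem:list}
  Given an AF $F$ and a family $\EEE$ with
  $\PRF(F)\subseteq\EEE\subseteq\ADM(F)$, we can solve $\CA_\sigma$ and
  $\SA_\sigma$ for all five semantics in time $|\EEE|^2n^{O(1)}$.
\end{lemma}
\begin{proof}
  Every admissible set is contained in a preferred extension, and hence
  in a member of $\EEE$. So $\PRF(F)$ consists of the maximal members of
  $\EEE$. If $S\subsetneq T$ and $T$ is conflict-free, then
  $S^+\subsetneq T^+$, because $S^+$ misses $T\setminus S$. So
  semi-stable extensions are preferred, and $\SEM(F)$ consists of the
  members of $\EEE$ whose range is maximal within $\EEE$. Stable
  extensions are admissible and thus semi-stable, so $\STB(F)$ consists
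  of the members of $\EEE$ with range $X$. This settles $\PRF$, $\SEM$
  and $\STB$.

  Since $\PRF(F)\subseteq\COM(F)\subseteq\ADM(F)$, both $\CA_\ADM$ and
  $\CA_\COM$ coincide with $\CA_\PRF$. The answer to $\SA_\ADM$ is
  always no, as $\emptyset$ is admissible, and $\SA_\COM$ is membership
  in the grounded extension.
\end{proof}

\subsection{Parameterized Complexity}

As in \citet{OS11}, an instance of a parameterized problem comes with an
integer $k$, the parameter. The problem is \emph{fixed-parameter
tractable} if it can be solved in time $f(k)\,n^{O(1)}$ for a computable
function $f$. A running time such as $n^{O(k)}$ is called
\emph{non-uniform polynomial}. In our bounds we assume $n,k\geq 2$.

\subsection{Backdoors and Separators}

Let $\ACYC$ be the class of AFs without cycles and $\NOEVEN$ the class
of AFs without cycles of even length. For either class $\CCC$, a set
$B\subseteq X$ is a \emph{$\CCC$-backdoor} for $F$ if $F-B\in\CCC$, and
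$\dist_\CCC(F)$ is the least size of such a set. If $B$ is a
$\CCC$-backdoor for $F$, then $B\cap Y$ is one for $F[Y]$. Every
$\ACYC$-backdoor is a $\NOEVEN$-backdoor.

For $U,V\subseteq X$, a \emph{$(U,V)$-separator} is a set of arguments
that meets every path from $U$ to $V$; it may contain members of $U$ and
$V$. A smallest $(U,V)$-separator can be found in polynomial time by the
textbook minimum cut algorithm \citep{FF56}.

\section{Tractability Results}

We prove Theorems~1 and~2 of \citet{OS11} with the following explicit
running times.

\begin{theorem}\label{the:acyc}
  Let $\sigma\in\{\ADM,\COM,\PRF,\SEM,\STB\}$. For AFs $F$ with
  $\dist_{\ACYC}(F)\leq k$, the problems $\CA_\sigma$ and $\SA_\sigma$
  can be solved in time $2^{O(k\log k)}n^{O(1)}$. In particular, they
  are fixed-parameter tractable with respect to $\dist_{\ACYC}$.
\end{theorem}

\begin{theorem}\label{the:noeven}
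  Let $\sigma\in\{\ADM,\COM,\PRF,\SEM,\STB\}$. Given an AF $F$ and an
  integer $k\geq\dist_{\NOEVEN}(F)$, the problems $\CA_\sigma$ and
  $\SA_\sigma$ can be solved in time $n^{O(k)}$.
\end{theorem}

We first find a reasonably small $\ACYC$-backdoor. We then turn a
backdoor of either kind into a family $\EEE$ as required by
Lemma~\ref{lem:list}.

\subsection{Backdoor Detection}

The next lemma shrinks any backdoor that is much larger than the
optimum.

\begin{lemma}\label{lem:halve}
  Given an AF $F=(X,A)$, an integer $d\geq 0$ and an $\ACYC$-backdoor
  $W$ with $|W|\leq 2^d$, we can find an $\ACYC$-backdoor of size at
  most $(d+1)\,\dist_{\ACYC}(F)$ in time $2^{O(2^d)}n^{O(1)}$.
\end{lemma}
\begin{proof}
  We use induction on $d$. For $d=0$ we return $\emptyset$ if $F$ is
  acyclic, and $W$ otherwise.

  Let $d\geq 1$. For every partition $(W_1,W_2)$ of $W$ into two
  possibly empty parts of size at most $2^{d-1}$, we compute a smallest
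  $(W_2,W_1)$-separator. We keep a partition whose separator $C$ is
  smallest. Let $R$ be the set of arguments reachable from
  $W_2\setminus C$ in $F-C$, and let $L=X\setminus(C\cup R)$. Then
  $W\cap L\subseteq W_1$ and $W\cap R\subseteq W_2$. Hence we can
  recurse, with $d-1$, on $(F[L],W\cap L)$ and $(F[R],W\cap R)$ to
  obtain backdoors $B_L$ and $B_R$. We return $C\cup B_L\cup B_R$. This
  is a backdoor for $F$: there is no attack from $R$ to $L$, so a cycle
  that avoids $C$ lies within $L$ or within $R$.

  To bound the size, let $D$ be a smallest $\ACYC$-backdoor for $F$.
  Order $X$ so that all attacks of $F-D$ point forward. Then $D$ meets
  every path from the last $\lfloor|W|/2\rfloor$ members of $W$ to the
  first $\lceil|W|/2\rceil$. This partition was among those we tried,
  so $|C|\leq|D|$. By induction,
  \[
    |C|+|B_L|+|B_R|\;\leq\;|D|+d\,|D\cap L|+d\,|D\cap R|\;\leq\;(d+1)\,|D|.
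  \]
  There are fewer than $2^{d+1}$ calls, and each computes at most
  $2^{2^d}$ separators.
\end{proof}

\begin{lemma}\label{lem:detect}
  Given an AF $F$ and an integer $k\geq\dist_{\ACYC}(F)$, we can find an
  $\ACYC$-backdoor of size $O(k\log k)$ in time
  $2^{O(k\log k)}n^{O(1)}$.
\end{lemma}
\begin{proof}
  Let $d$ be the least positive integer with $(d+1)k<2^d$. Then
  $2^d\leq 2dk$, so $d=O(\log k)$ and $2^d=O(k\log k)$. Starting from
  the empty AF, we insert the arguments of $F$ one at a time and
  maintain a backdoor $B$ with $|B|<2^d$ for the AF induced so far. When
  $x$ is inserted, $B\cup\{x\}$ is a backdoor of size at most $2^d$.
  Lemma~\ref{lem:halve} turns it into one of size at most $(d+1)k<2^d$.
\end{proof}

\subsection{Backdoor Evaluation}

Fix an AF $F=(X,A)$. Defense and admissibility always refer to the whole
of $F$. To \emph{prune} a set $Y\subseteq X$, we start with $Z=Y$ and
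apply the following rules until neither applies, breaking ties by a
fixed order of the arguments.

\medskip
\emph{Rule 1.} Remove from $Z$ an argument that $Z$ does not defend.

\emph{Rule 2.} If Rule~1 does not apply, remove from $Z$ an argument
that $Z$ attacks.
\medskip

\noindent
We denote the final set by $\prune(Y)$. It is computed in polynomial
time. It is admissible for every $Y$, since being admissible means
precisely that neither rule applies.

\begin{lemma}\label{lem:prune}
  If $F[Y]$ has no even cycle, then $\prune(Y)$ contains every
  admissible set $S\subseteq Y$.
\end{lemma}
\begin{proof}
  We show that each step preserves $S\subseteq Z$. Since $S$ defends its
  members, $Z$ defends them too, so Rule~1 removes none of them.

  When Rule~2 is applied, $Z$ defends all its members. Let $P$ be the
  set of members of $S$ that $Z$ attacks, and let $Q$ be the set of
  members of $Z$ that attack a member of $S$. These sets are disjoint
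  because $S$ is conflict-free. By definition, every $p\in P$ has an
  attacker in $Q$. Conversely, every $q\in Q$ has an attacker $s\in S$
  because $S$ defends its members, and $s\in P$ because $Z$ defends~$q$.
  If $P$ were nonempty, we could follow attacks backwards, alternating
  between $P$ and $Q$, until an argument repeats. This would give an
  even cycle in $F[Y]$. So $P=\emptyset$, and Rule~2 removes no member
  of $S$.
\end{proof}

For $I\subseteq B\subseteq X$ we define
\[
  Y(B,I)=\{\,x\in I\cup(X\setminus B)\mid I\text{ does not attack }x\,\},
  \qquad
  \EEE(B)=\{\,\prune(Y(B,I))\mid I\subseteq B\,\}.
\]
For every $B$, the family $\EEE(B)$ consists of at most $2^{|B|}$
admissible sets and can be computed in time $2^{|B|}n^{O(1)}$.

\begin{lemma}\label{lem:cover}
  If $B$ is a $\NOEVEN$-backdoor for $F$, then
  $\PRF(F)\subseteq\EEE(B)$.
\end{lemma}
\begin{proof}
  Let $S\in\PRF(F)$, $I=S\cap B$ and $Y=Y(B,I)$. As $S$ is
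  conflict-free, $S\subseteq Y$. A member of $Y\cap B$ lies in $I$ and
  therefore attacks nothing in $Y$. So every cycle of $F[Y]$ avoids $B$
  and is odd. By Lemma~\ref{lem:prune}, the admissible set $\prune(Y)$
  contains $S$, and by the maximality of $S$ the two are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:acyc}]
  Lemma~\ref{lem:detect} provides an $\ACYC$-backdoor $B$ of size
  $O(k\log k)$. By Lemma~\ref{lem:cover} we can apply
  Lemma~\ref{lem:list} to $\EEE(B)$, which has $2^{O(k\log k)}$ members.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:noeven}]
  Compute the union $\EEE$ of the families $\EEE(B)$ over \emph{all}
  $B\subseteq X$ with $|B|\leq k$. This takes $n^{O(k)}$ prunings, and
  all members of $\EEE$ are admissible. At least one of the sets $B$ is
  a $\NOEVEN$-backdoor, so $\PRF(F)\subseteq\EEE$ by
  Lemma~\ref{lem:cover}. Now apply Lemma~\ref{lem:list}.
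\end{proof}

\begin{remark}
  Theorem~\ref{the:acyc} does not require $k$ to be supplied. We run the
  algorithm of Lemma~\ref{lem:detect} for $k=2,3,\dots$ and abandon a
  run if Lemma~\ref{lem:halve} returns a set of size $2^d$ or more. A
  completed run always returns a backdoor, and the run is completed at
  the latest when $k\geq\dist_{\ACYC}(F)$. If one also wants
  Theorem~\ref{the:noeven} without a supplied $k$, one can first
  determine $\dist_{\NOEVEN}(F)$ as \citet{OS11} do, by exhaustive
  search with the polynomial-time even-cycle test of \citet{RST99}. Only
  this variant uses that test.
\end{remark}

\begin{example}
  The AF of Example~\ref{exa:af} has the $\NOEVEN$-backdoor $B=\{1\}$.
  Table~\ref{tab:example} shows the two prunings, which return the two
  preferred extensions. \qed
\end{example}

\begin{table}[htb]
  \centering
  \begin{tabular}{c|c|l|c}
    $I$ & $Y(B,I)$ & removed arguments, in order & result\\
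    \hline
    $\emptyset$ & $\{2,3,4,5\}$ & $3$ (Rule 1), $5$ (Rule 1) & $\{2,4\}$\\
    $\{1\}$ & $\{1,3,4,5\}$ & $3$ (Rule 2), $5$ (Rule 1), $4$ (Rule 1) & $\{1\}$
  \end{tabular}
  \caption{The family $\EEE(\{1\})$ for the AF of Example~\ref{exa:af}.}
  \label{tab:example}
\end{table}

\section{Comparison with other Proofs}\label{sec:comparison}

Table~\ref{tab:comparison} shows what replaces each ingredient of the
original proof.

\begin{table}[htb]
  \centering\small
  \begin{tabular}{l|l|l}
    task & original proof & this paper\\
    \hline
    find an $\ACYC$-backdoor & cites \citet{CLLOR08}
      & Lemmas~\ref{lem:halve} and~\ref{lem:detect}\\
    find a $\NOEVEN$-backdoor & cites \citet{RST99}
      & not needed, given $k$\\
    use a backdoor $B$ & propagates $3^{|B|}$ partial labelings
      & prunes $2^{|B|}$ sets\\
    handle the remaining odd cycles & cites \citet{DB01}
      & Lemma~\ref{lem:prune}
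  \end{tabular}
  \caption{The ingredients of the two proofs.}
  \label{tab:comparison}
\end{table}

For detection, the original proof could today call the simplified
algorithm of \citet{XX24}, the faster algorithm of \citet{LRS26}, or the
factor-two approximation of \citet{LMRSZ21}. All three, like the
algorithm of \citet{CLLOR08}, rest on important separators. They need an
exchange argument showing that such separators suffice, and a branching
argument bounding their number. The closest to our proof is the
factor-two approximation, which separates the two halves of $W$ by a
pair of important separators. Lemma~\ref{lem:halve} takes an arbitrary
minimum cut instead, so neither argument is needed. The price is a
logarithmic factor in the size of the backdoor, which is harmless for
fixed-parameter tractability. One could also use the polynomial-time
approximation that goes back to \citet{Seymour95} and \citet{ENSS98},
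but this requires solving and rounding a linear program.

For evaluation, the original proof lists all complete extensions. This
forces three cases per backdoor argument, since $b$ disjoint cycles of
length two have $3^b$ complete extensions. We aim directly at the
preferred extensions, of which the same AF has $2^b$. Counting bounds of
the form $2^b$ are not new: \citet{TBSF25} obtain one for the regular
models of tight logic programs by way of Boolean networks, and
\citet{TBR25} apply that method to argumentation. What we add to the
known acyclic case of Lemma~\ref{lem:prune} is Rule~2, which handles odd
cycles and makes the output admissible for every input, together with
the application to backdoors. The alternating walk in its proof is the
classical way of producing an even cycle in an AF, as in \citet{DB01}.

We do not claim a better overall running time. The bound in
Theorem~\ref{the:acyc} has the same form as the original one,
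$4^kk!\,n^{O(1)}$, but a larger constant in the exponent. With the
approximation of \citet{LMRSZ21}, either method of evaluation gives
$2^{O(k)}n^{O(1)}$. We also do not reprove the hardness results of
\citet{OS11}, or their intermediate theorem on listing extensions for
arbitrary ``fully tractable'' classes, which our route bypasses.

\section{Conclusion}

We have derived the two augmentation theorems of Ordyniak and Szeider
from a halving argument with minimum cuts and a pruning procedure with
two rules. For the noeven fragment, with a bound on the distance given,
the algorithm decides acceptance without ever learning which set is a
backdoor. It would be interesting to know whether acceptance is even
fixed-parameter tractable with respect to $\dist_{\NOEVEN}$. By
Lemmas~\ref{lem:list} and~\ref{lem:cover}, it would suffice to list, in
fixed-parameter time, sets of size bounded by a computable function of
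the distance such that at least one of them is a $\NOEVEN$-backdoor.

\end{document}
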